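# How Far Can a Kernel Mixture Beat the Oracle?

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime-valid two-sample test can avoid choosing a kernel by averaging the wealth of $K$ single-kernel bettors. Existing theory bounds what this average can lose to the best kernel. We determine what it can gain, on one fixed alternative, over an oracle that knows the alternative and optimizes its kernel, witness and stake. Put $\rho=\log K/\log(1/\alpha)$. As $\alpha\to0$, the smallest possible ratio of expected stopping times is an explicit function $\gamma(\rho)$, which lies between $0.77$ and $1$ times $(\sqrt{1+\rho}-\sqrt\rho)^2$. The lower bound is nonasymptotic and covers all kernels, priors and betting rules. On suitable alternatives, every no-regret rule approaches it. Large gains require overbetting: if no kernel stakes more than its Kelly fraction, the sharp floor is $2\log2-1\approx0.386$, however large the family. We also find the exact first-order stopping time for independent, equally informative kernels, where the usual $1/\mathrm{MMD}^2$ scaling gives way to $1/\mathrm{MMD}$. Finally, a dyadic grid of Gaussian bandwidths can beat every single bandwidth by an unbounded factor.

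## 1. Introduction

Testing by betting compares two data streams through a game that is fair when their distributions agree. The bettor starts with unit wealth and rejects equality on reaching $1/\alpha$, which controls the Type I error under continuous monitoring. In the kernel version of Shekhar & Ramdas (2024), the bets come from one reproducing kernel Hilbert space (RKHS), and the speed of the test depends on that choice.

Sreedhar & Li (2026) run one bettor per kernel and average the wealths. Their theory concerns the resulting cost of $\log K$. They also report a gain: the mixture stops in $0.65$ times the time of the best fixed kernel. That experiment pools three alternatives with different best kernels. On each one separately the mixture is slower, with median times $115,109,36$ against $106,84,27$ (their Table 1). This leaves a basic question. *Can the mixture beat the best kernel on a single fixed alternative, and by how much?*

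**The gain from ties.** At first sight it cannot. An average never exceeds its largest term, and its long-run growth rate is that of its best component. But the oracle chooses a kernel for the *distribution*, whereas the mixture profits from whichever kernels do well on the *sample*. When many kernels are about equally informative, some run far ahead of their expected growth. This lead can more than repay the cost of dividing the initial capital. We measure the net effect.

**Contributions.** Write $L=\log(1/\alpha)$ and $\rho=\log K/L$.

- **An exact stopping-time law** (Theorem 3.2). For independent copies of any kernel testing problem, and any no-regret rule, we compute the limit of $\mathbb E\tau/L$. For large $\rho$ it equals $1/\log(1+\mathrm{MMD}/2)$.
- **Gaussian bandwidths** (Theorem 3.4). On the real line, a mixture of dyadic bandwidths can stop in $(\sqrt{1+\rho}-\sqrt\rho)^2+o(1)$ times the oracle's time. At fixed $\alpha$ the ratio can tend to zero.
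- **A sharp speed limit** (Theorem 4.2). We identify the smallest ratio $\gamma(\rho)$ over all kernels, priors, rules and alternatives. The factor $1+\rho$, familiar as the worst-case slowdown, is also the order of the best-case speed-up.
- **A constant limit for Kelly bettors** (Theorem 4.3). Without overbetting, the largest asymptotic speed-up is exactly $1/(2\log2-1)\approx2.59$.

## 2. Preliminaries

**Two-sample testing setup.** We observe independent pairs $Z_t=(X_t,Y_t)\sim P\otimes Q$, with natural filtration $(\mathcal F_t)$, and test $P=Q$. Expectations refer to a fixed alternative. Kernels are measurable, have separable RKHSs, and satisfy $k(x,x)\le1$.

**Betting in one RKHS.** We absorb the stake into the witness. The payoffs available to kernel $k$ are then
$$\mathcal U_k=\{f_g:\|g\|_{\mathcal H_k}\le1\},\qquad f_g(x,y)=\tfrac12\big(g(x)-g(y)\big).$$
This set is convex and contains $0$. Its members take values in $[-1,1]$, and $\sup_{f\in\mathcal U_k}\mathbb Ef=\mathrm{MMD}_k(P,Q)/2$, where MMD is the maximum mean discrepancy. A *rule* chooses $f_t\in\mathcal U_k$ from the first $t-1$ pairs. Its wealth is $W_t^k=\prod_{s\le t}(1+f_s(Z_s))$.

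**The mixture.** Given a prior $\pi$ on a family of kernels, and a jointly measurable choice of rules, set
$$W_t=\int W_t^k\,d\pi(k),\qquad \tau=\inf\{t:W_t\ge1/\alpha\}.$$
Under the null, $W_t$ is a nonnegative martingale, so the test has level $\alpha$ by Ville's inequality.

**The oracle.** Let $T^*$ be the infimum of the expected stopping time over single kernels in the family and over all rules, including rules tuned to $(P,Q)$. This is at most the time of the oracle of Sreedhar & Li, which optimizes only the kernel. Define the best growth rate
$$r^*=\sup_k\sup_{f\in\mathcal U_k}\mathbb E\log(1+f).$$
We assume $r^*>0$, which holds whenever some kernel has positive MMD. The classical argument of Wald and Breiman (1961), repeated in Appendix A.1, gives
$$\frac L{r^*}\le T^*\le\frac{L+\log2}{r^*}.\tag{1}$$

**No-regret rules.** A rule is *no-regret* if, for each $f\in\mathcal U_k$ with $\inf f>-1$, there is a deterministic sequence $R_t=o(t)$ such that, on every data sequence,
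$$\log W_t^k\ge\sum_{s\le t}\log(1+f(Z_s))-R_t.\tag{2}$$
An example is the *dictionary rule*. Fix a dense sequence $g_1,g_2,\dots$ in the unit ball and put
$$W_t^k=\sum_{m\ge1}\sum_{l\ge0}2^{-m-l-1}\prod_{s\le t}\big(1+2^{-l}f_{g_m}(Z_s)\big).\tag{3}$$
Its payoff is a wealth-weighted average of payoffs, so it lies in $\mathcal U_k$. For any $f$ as in (2) and any $\epsilon>0$, some $m$ satisfies $\log(1+f_{g_m})\ge\log(1+f)-\epsilon$ everywhere. The regret is then at most $(m+1)\log2+\epsilon t$, which proves (2). The rule uses no knowledge of $P$, $Q$, $K$ or $\alpha$.

**Goal.** We seek the smallest possible value of $\mathbb E\tau/T^*$.

## 3. Stopping Time of the Aggregated Test

A single bettor's stopping time is governed by expected logarithmic growth. For a large mixture, the relevant quantities are fractional moments of the wealth.

### 3.1. A fractional-moment bound

**Lemma 3.1.** *Let $0<\theta\le1$ and $\Gamma>0$. Suppose every rule satisfies $\mathbb E[(1+f_t(Z_t))^\theta\mid\mathcal F_{t-1}]\le e^\Gamma$ at all times. Then, for any prior on $K$ kernels,*
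$$\mathbb E\tau\ge\frac{\theta L-(1-\theta)\log K}{\Gamma}.$$
*For $\theta=1$, the bound $\mathbb E\tau\ge L/\Gamma$ also holds for infinite families.*

*Proof.* We may assume $\mathbb E\tau<\infty$. The process $M_t=e^{-\Gamma t}\sum_k(\pi(k)W_t^k)^\theta$ is a nonnegative supermartingale under the alternative. Concavity of $v\mapsto v^\theta$ gives $M_0\le K^{1-\theta}$, and subadditivity gives $M_t\ge e^{-\Gamma t}W_t^\theta$. Optional stopping yields $\mathbb Ee^{-\Gamma\tau}\le\alpha^\theta K^{1-\theta}$. Now apply Jensen's inequality. For $\theta=1$ and a general prior, use $M_t=e^{-\Gamma t}W_t$. □

No assumption is made on the dependence between kernels. We next show that the bound is exact for independent ones.

### 3.2. Exact stopping-time law

Fix a *base problem* $(k,P_0,Q_0)$ with positive MMD. Its *$K$-fold replication* is
$$P=P_0^{\otimes K},\qquad Q=Q_0^{\otimes K},\qquad k_j(x,y)=k(x_j,y_j)\quad(1\le j\le K),$$
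with the uniform prior. Replication does not change $r^*$. For the base problem define
$$G_f(\theta)=\log\mathbb E(1+f)^\theta,\qquad G(\theta)=\sup_{f\in\mathcal U_k}G_f(\theta),\qquad \ell_\rho(\theta)=\theta-(1-\theta)\rho.$$
Jensen's inequality gives $G(\theta)\ge\theta r^*$.

**Theorem 3.2 (Exact law).** *Run the same no-regret rule on each coordinate. If $\alpha\to0$ and $\log K/L\to\rho\in(0,\infty)$, then*
$$\frac{\mathbb E\tau}{L}\longrightarrow x(\rho):=\sup_{0<\theta\le1}\frac{\ell_\rho(\theta)}{G(\theta)}.\tag{4}$$
*No choice of prior and rules, even one tuned to the alternative, has a smaller limit inferior.*

Lemma 3.1 gives the lower bound. For the upper bound, a minimax argument finds one payoff that serves all $\theta$. We then count the coordinates on which that payoff performs unusually well. The proof is in Appendix A.2.

**Corollary 3.3.** *Let $G(1)=\log(1+\mathrm{MMD}_k(P_0,Q_0)/2)$. If $G(1)>r^*$, then $\lim\mathbb E\tau/T^*<1$ for every $\rho>0$. If $(1+\rho)G(1)\ge\log2$, then*
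$$\mathbb E\tau\sim\frac{\log(1/\alpha)}{\log(1+\mathrm{MMD}_k(P_0,Q_0)/2)}.$$

*Proof.* Since $1+f\le2$, we have $G(\theta)\ge G(1)-(1-\theta)\log2$. For small $\epsilon>0$, the ratio in (4) is at most $(1-\epsilon\rho)/r^*$ when $\theta\le1-\epsilon$. Otherwise it is at most $1/(G(1)-\epsilon\log2)$. Together with (1), this proves the first claim. Under the second hypothesis, the same inequality gives $G(\theta)\ge G(1)\ell_\rho(\theta)$, so the supremum is attained at $\theta=1$. □

For example, take $k(x,y)=xy$ on $\{-1,1\}$, with $\mathbb EX=a=-\mathbb EY$ and $a$ small. Then $\mathrm{MMD}=2a$ and $r^*\sim a^2$. The oracle needs about $L/a^2$ pairs, while a sufficiently large mixture needs about $L/a$.

### 3.3. Gaussian bandwidths

The gain also occurs for the standard one-dimensional family $k_\sigma(x,y)=e^{-(x-y)^2/(2\sigma^2)}$. Put $\psi(x)=xe^{-x^2/2}$. The power-series expansion of the kernel shows that $\psi(\cdot/\sigma)$ has unit norm in $\mathcal H_{k_\sigma}$.

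**Theorem 3.4 (Dyadic bandwidths).** *Use the uniform prior on $\sigma\in\{2,4,\dots,2^K\}$ and the dictionary rule with $g_1=\psi(\cdot/\sigma)$. Let $b=20\log\log K$. For all large $K$ and all $0<L\le\log^2K$, there are distributions $P,Q$ with densities on $\mathbb R$ such that*
$$\frac{\mathbb E\tau}{T^*}\le(1+o(1))\,\frac{\big(\sqrt{\log K+L+b}-\sqrt{\log K-b}\big)^2}{L}.$$
*The oracle may use any bandwidth $\sigma>0$. The $o(1)$ term is uniform in $L$ as $K\to\infty$.*

If $\log K/L\to\rho\in(0,\infty)$, the right side tends to
$$\gamma_0(\rho):=(\sqrt{1+\rho}-\sqrt\rho)^2.$$
At fixed $\alpha$ it is $O((\log\log K)^2/\log K)$.

In the construction, observations have a slightly biased sign, and their magnitudes are spread over many separated scales. Any one bandwidth detects the bias at essentially one scale. The mixture stops when some scale shows a large chance excess. The proof is in Appendix A.3.

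## 4. Lower Bound

We now find the largest gain that any family permits. It exceeds the gain $1/\gamma_0(\rho)$ of Theorem 3.4 by a factor of less than $1.3$.

### 4.1. Construction

The extremal payoffs lose a little in most rounds and occasionally almost double the wealth. Take $k(x,y)=xy$ on $[-1,1]$. For $\kappa\in(0,1]$ and small $q>0$, let
$$Y\equiv2q-1,\qquad X\in\{-1,1\},\qquad \mathbb P(X=1)=p:=q+\kappa q(1-q).\tag{5}$$
The available payoffs are $\eta u$ with $|\eta|\le1$, where $u=(X-Y)/2\in\{-q,1-q\}$. Differentiation shows that the growth-optimal, or Kelly, stake is $\eta=\kappa$.

The appropriate $\kappa$ depends on the order of the moment. For $0<\theta<1$, define $\kappa_\theta>0$ by
$$\frac{\log(1+\kappa_\theta)}{\kappa_\theta}=\frac{2^\theta-1}{\theta}.\tag{6}$$
From now on, $c_*=2\log2-1$.

**Lemma 4.1 (Power and logarithm).** *Equation (6) has a unique solution, and $2c_*(1-\theta)\le\kappa_\theta<1-\theta$. Moreover,*
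$$\frac{(1+v)^\theta-1}{\theta}\le\frac{\log(1+\kappa_\theta v)}{\kappa_\theta}\qquad(-1\le v\le1).\tag{7}$$

The proof is in Appendix A.4. Inequality (7) bounds a fractional moment of any bet by the logarithmic growth of a smaller bet, which the oracle could also have placed.

### 4.2. Lower bound

Define
$$\gamma(\rho)=\sup_{0<\theta<1}\frac{\kappa_\theta}{\theta}\,\big(\theta-(1-\theta)\rho\big).$$
The function $(1-\theta)\ell_\rho(\theta)/\theta=1+2\rho-(1+\rho)\theta-\rho/\theta$ has supremum $\gamma_0(\rho)$. Lemma 4.1 therefore gives
$$2c_*\gamma_0(\rho)\le\gamma(\rho)\le\gamma_0(\rho),\qquad 2c_*=0.772\ldots$$

**Theorem 4.2 (Sharp speed limit).**

*(a) For any $K$ kernels, prior, rules, alternative and $\alpha\in(0,1)$,*
$$\mathbb E\tau\ \ge\ \gamma\!\left(\frac{\log K}{L}\right)\frac L{r^*}\ \ge\ \frac{2c_*\big(\sqrt{L+\log K}-\sqrt{\log K}\big)^2}{r^*}.$$

*(b) For every $\rho>0$ and $\epsilon>0$, some base problem (5) has the following property. Under replication with $\alpha\to0$ and $\log K/L\to\rho$, every no-regret rule satisfies*
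$$\gamma(\rho)\le\lim\frac{\mathbb E\tau}{T^*}\le\gamma(\rho)+\epsilon.$$

*Proof of (a).* If $f\in\mathcal U_k$, then $\kappa_\theta f\in\mathcal U_k$. By (7),
$$\mathbb E(1+f)^\theta\le1+\frac{\theta}{\kappa_\theta}\mathbb E\log(1+\kappa_\theta f)\le\exp(\theta r^*/\kappa_\theta).$$
Since $Z_t$ is independent of the past, Lemma 3.1 applies with $\Gamma=\theta r^*/\kappa_\theta$. Take the supremum over $\theta$. □

Part (b) is proved in Appendix A.5. Since $1/\gamma_0(\rho)\le2+4\rho$, part (a) and (1) imply
$$\frac{T^*}{\mathbb E\tau}\le11\left(1+\frac{\log K}{\log(1/\alpha)}\right)\qquad(\alpha\le1/2).$$
For $K\approx1/\alpha$, the optimal asymptotic speed-up $1/\gamma(1)$ lies between $5.8$ and $7.6$.

### 4.3. Rules that do not overbet

Say that a rule *does not overbet* on $(P,Q)$ if, at all times,
$$\mathbb E\left[\frac{f_t(Z_t)}{1+f_t(Z_t)}\,\Big|\,\mathcal F_{t-1}\right]\ge0.\tag{8}$$
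The left side is the derivative, at $\eta=1$, of the expected log-growth of $\eta f_t$. Thus (8) says that reducing the stake would not improve growth. Kelly and fractional Kelly stakes satisfy it, whatever witness is used.

**Theorem 4.3 (Kelly floor).**

*(a) If no rule overbets, then $\mathbb E\tau\ge c_*L/r^*$ for every $\alpha$ and every prior on any kernel family, finite or infinite.*

*(b) For every $\epsilon>0$, some base problem (5), replicated $K=\lceil1/\alpha\rceil$ times with each kernel playing its growth-optimal payoff, satisfies $\limsup_{\alpha\to0}\mathbb E\tau/T^*\le c_*+\epsilon$.*

The proof is in Appendix A.6. A no-regret rule can pass this floor because it raises its stake on a kernel that has been lucky. The larger stake lowers that kernel's expected log-growth, but it makes the mixture stop sooner.

*Remark 4.4 (Other tests and merging rules).* Theorems 4.2(a) and 4.3(a) use only that rounds are i.i.d. and that payoffs lie in $[-1,1]$ and can be scaled down. They apply to any betting test with these properties. Wang (2025) proves that every increasing Borel function that merges arbitrarily dependent e-values into an e-value is dominated by a weighted average of its inputs and the constant $1$. After adding the zero kernel, Theorem 4.2(a) therefore holds for any such fixed merging rule, with $K+1$ in place of $K$.

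## 5. An Example with Two Kernels

A strict gain needs neither many kernels nor a small level. On $[-1,1]^2$ let $k_j(x,y)=x_jy_j$ for $j=1,2$. Take $Y=0$ and $X=\frac12(\delta+\xi,\delta-\xi)$, where $\xi$ is a fair sign and $0<\delta\le1/5$.

The growth-optimal payoff for kernel $j$ is $2\delta X_j/(1-\delta^2)$. The two wealth multipliers are $1/(1-\delta\xi)$ and $1/(1+\delta\xi)$, so $r^*=-\frac12\log(1-\delta^2)$. With $S_t=\sum_{s\le t}\xi_s$, the uniform mixture is
$$W_t=e^{r^*t}\cosh(S_t\operatorname{artanh}\delta).$$
Hence $\tau\le\lceil L/r^*\rceil$ on *every* sample path.

Fix $\alpha$ and let $\delta\to0$. At $t=\lfloor L/(2r^*)\rfloor$, the argument of the hyperbolic cosine converges in law to $\mathcal N(0,L)$. The test has therefore stopped by then with probability at least some $p_\alpha>0$. For small $\delta$,
$$\mathbb E\tau\le(1-p_\alpha/2)L/r^*+1<T^*.$$

The example also shows the scope of the speed limit. Averaging the *payoffs* in every round gives the riskless payoff $(X_1+X_2)/4=\delta/4$, and a speed-up of order $1/\delta$. Our limits concern tests that merge the wealths of separate bettors.

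## 6. Related Work

**Sequential kernel testing.** The betting construction is due to Shekhar & Ramdas (2024). The kernel mixture and the oracle comparison that prompted our question are from Sreedhar & Li (2026). Waudby-Smith et al. (2025) derive optimal first-order rejection times from sublinear regret in a fixed betting problem. Ramdas (2026) uses countable mixtures, including mixtures over kernels, to attain optimal growth in two-sample testing. Theorem 3.2 gives the corresponding optimality statement when the number of bettors grows with $1/\alpha$. In that regime the growth rate no longer determines the stopping time.

**Averages of test martingales.** Fellouris & Tartakovsky (2013) analyze mixture likelihood-ratio tests for a fixed finite set of alternatives. Bharti et al. (2026) bound the stopping times of merged betting processes in multi-stream auditing. Dubey & Huo (2026) and Arnold et al. (2026) note that an average grows at the rate of its best component, and obtain faster growth from products or joint bets. The riskless hedge in Section 5 is the negative-correlation effect studied by Arnold et al. We are not aware of an earlier sharp bound on how much sooner an average can stop than the best single bettor.

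**Sums of random exponentials.** The counting argument behind Theorem 3.2 comes from the random energy model (Derrida, 1981; Ben Arous et al., 2005). Peters & Adamou (2018) apply that model to averages of geometric Brownian motions. Fractional moments are a standard tool for such sums (Evans & Derrida, 1992). The difference of square roots in $\gamma_0$ has the same origin as the detection boundary of the maximum test in Donoho & Jin (2004). Our contribution is the optimization over adaptive rules and alternatives, with the sharp limits $\gamma$ and $c_*$, and the realization of the gain by Gaussian bandwidths.

## 7. Discussion

A kernel mixture can beat the oracle on a fixed alternative. The largest asymptotic speed-up is $1/\gamma(\rho)$, of order $1+\log K/\log(1/\alpha)$, and it falls to $2.59$ without overbetting. Tuning every component for its own growth rate can therefore be far from optimal for the mixture.

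The lower bounds hold at every $K$ and $\alpha$, but their sharpness is asymptotic. Theorem 3.4 uses a very wide range of scales and does not predict gains on small practical grids. We have not determined the exact optimal ratio at fixed $K$ and $\alpha$, or whether Gaussian bandwidths can improve on $\gamma_0$.

## A. Deferred Proofs

### A.1. Proof of (1)

Consider a single-kernel rule with $\mathbb E\tau<\infty$. The variables $\log2-\log(1+f_s(Z_s))$ are nonnegative and have conditional mean at least $\log2-r^*$. Their sum up to $\tau$ is at most $\tau\log2-L$. By Tonelli's theorem,
$$(\log2-r^*)\mathbb E\tau\le(\log2)\mathbb E\tau-L,$$
which is the lower bound.

Conversely, play a constant payoff with growth rate $r>0$. Wealth at most doubles in a round, so Wald's identity gives
$$r\,\mathbb E(\tau\wedge n)=\mathbb E\log W_{\tau\wedge n}\le L+\log2.$$
Let $n\to\infty$ and then $r\to r^*$. □

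### A.2. Proof of Theorem 3.2

**Lemma A.1.** *Consider a replicated problem with $L\to\infty$ and $\log K/L\to\rho\in(0,\infty)$. Suppose the common rule satisfies (2) for payoffs $f$ and $f_0$ whose log-multipliers are almost surely bounded, and that $r_0=\mathbb E\log(1+f_0)>0$. If $x>0$ and $xG_f(\theta)>\ell_\rho(\theta)$ for all $\theta\in[0,1]$, then $\limsup\mathbb E\tau/L\le x$.*

*Proof.* **Choosing a tilt.** Put $I(\theta)=\theta G_f'(\theta)-G_f(\theta)$, a continuous function with $I(0)=0$. Let $\theta_0$ be the smallest solution of $xI(\theta)=\rho$ in $(0,1]$, or $1$ if there is none. In both cases,
$$x\theta_0\big(G_f'(\theta_0)-I(\theta_0)\big)=xG_f(\theta_0)+(1-\theta_0)\rho>\theta_0.$$
We can therefore fix $\theta$ slightly below $\theta_0$, and then $\epsilon>0$, so that
$$x(I+2\epsilon)<\rho,\qquad x(y-I-3\epsilon)>1,\tag{9}$$
where $I=I(\theta)$ and $y=G_f'(\theta)$.

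**Counting coordinates.** Let $t=\lceil xL\rceil$. Let $S^j$ be the log-wealth at time $t$ of the constant payoff $f$ on coordinate $j$. Tilt the law of each pair by $(1+f)^\theta e^{-G_f(\theta)}$. Under this law, $|S^j-ty|\le\epsilon t$ with probability tending to one. Changing measure back gives, for large $t$,
$$p_t:=\mathbb P\big(S^j\ge t(y-\epsilon)\big)\ge e^{-t(I+2\epsilon)}.$$
The number of such coordinates is binomial with mean $Kp_t$, which tends to infinity by (9). With probability tending to one it is at least $Kp_t/2$. On that event, (2) and (9) give, for large $L$,
$$\log W_t\ge\log(p_t/2)+t(y-\epsilon)-o(t)\ge t(y-I-3\epsilon)-o(t)\ge L.$$
Thus $\mathbb P(\tau>t)\to0$.

**Passing to the mean.** Let $s_0=\lceil4(L+\log K)/r_0\rceil$. For large $L$ and all $s\ge s_0$, the regret against $f_0$ is at most $sr_0/4$. Since $W_s\ge W_s^{k_1}/K$, the event $\tau>s$ forces the log-wealth of $f_0$ on coordinate 1 to be at most $sr_0/2$. By Hoeffding's inequality this has probability at most $e^{-cs}$, for a fixed $c>0$. Hence
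$$\mathbb E\tau\le t+s_0\mathbb P(\tau>t)+\sum_{s\ge s_0}e^{-cs}=xL+o(L).\qquad\square$$

**Proof of the theorem.** Lemma 3.1 with $\Gamma=G(\theta)$ gives $\liminf\mathbb E\tau/L\ge x(\rho)$ for arbitrary priors and rules.

For the converse, fix $x>x(\rho)$ and let $\mathcal U^\circ=\{f\in\mathcal U_k:\inf f>-1\}$. This set is convex. Since $1+(1-\epsilon)f\ge(1-\epsilon)(1+f)$, restricting to it does not change $G$.

The function $F(f,\theta)=xG_f(\theta)-\ell_\rho(\theta)$ is concave in $f\in\mathcal U^\circ$. It is convex and continuous in $\theta$ on the compact interval $[0,1]$. Under these hypotheses, Fan's (1953) minimax theorem gives
$$\sup_f\min_\theta F(f,\theta)=\min_\theta\sup_fF(f,\theta).$$
The minimum on the right is attained, by lower semicontinuity. The inner supremum equals $\rho>0$ at $\theta=0$, and equals $xG(\theta)-\ell_\rho(\theta)>0$ elsewhere. So some $f\in\mathcal U^\circ$ has $F(f,\theta)>0$ for all $\theta$.

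Since $r^*>0$, the same shrinking argument gives $f_0\in\mathcal U^\circ$ with positive growth. Apply Lemma A.1 and let $x\downarrow x(\rho)$. □

### A.3. Proof of Theorem 3.4

Throughout, $K$ is large and implied constants are absolute. Let $\mathrm{kl}(z,a)$ be the relative entropy between random signs with means $z$ and $a$. Its second derivative in $z$ is $1/(1-z^2)$, so
$$\mathrm{kl}(z,a)\le\frac{(z-a)^2}{2(1-z^2)}\qquad(0\le a\le z<1).\tag{10}$$

**Parameters.** Put
$$N=\log K,\qquad A=N+L+b,\qquad B=N-b,\qquad\Delta=\sqrt A-\sqrt B.$$
Then $N\le A\le2N^2$ and $\Delta\ge b/\sqrt A\ge3/N$. Choose $l\ge0$ with $\eta:=2^{-l}\psi(1)/2\in(N^{-2}/2,N^{-2}]$. Set $a=\eta\Delta/\sqrt A$, so that $N^{-4}\le a\le N^{-2}$.

Let $d=\lceil8\log_2K\rceil$, $D=2^d\ge K^8$ and $n=\lfloor K/d\rfloor$. The bandwidths $\sigma_i=D^i$, for $1\le i\le n$, belong to the grid. Let $H$ be the smallest even integer that is at least $2A/\eta^2$, and put $t=nH/2$. Then $N^5\le H=O(N^6)$ and
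$$n\Delta^2/a^2\le t=(1+o(1))\,n\Delta^2/a^2.\tag{11}$$

**The alternative.** Let $V_i$ be uniform on the block $J_i=[\sigma_i,(1+K^{-2})\sigma_i]$. To draw from $P$, choose $i$ uniformly and multiply $V_i$ by an independent sign of mean $a$. Let $Q$ be the reflection of $P$ about zero.

**Step 1: the oracle.** Fix any $\sigma>0$ and any $g$ in the unit ball of $\mathcal H_{k_\sigma}$. Put $\mu_i=\frac12\mathbb E[g(V_i)-g(-V_i)]$.

The function $g$ is $1/\sigma$-Lipschitz, so $|\mu_i|\le2\sigma_i/\sigma$. For an independent copy $V_i'$ of $V_i$, we also have
$$|\mathbb Eg(\pm V_i)|^2\le\mathbb Ek_\sigma(V_i,V_i')\le\sqrt{2\pi}\,K^2\sigma/\sigma_i.$$
Together these give $|\mu_i|\le2K\min(\sigma_i/\sigma,\sigma/\sigma_i)^{1/2}$.

Let $i_0\in\{1,\dots,n\}$ be nearest to $\log_D\sigma$. Then $|i-\log_D\sigma|\ge|i-i_0|/2$ for every $i$, and so
$$\sum_{i\ne i_0}|\mu_i|\le4K\sum_{j\ge1}D^{-j/4}\le8/K.$$
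Obtain $P',Q'$ from $P,Q$ by making the sign fair on block $i_0$. The Donsker–Varadhan inequality and (10) give
$$\begin{aligned}\mathbb E\log(1+f_g)&\le\mathrm{KL}(P\otimes Q\,\|\,P'\otimes Q')+\log\mathbb E_{P'\otimes Q'}(1+f_g)\\&=\frac2n\mathrm{kl}(a,0)+\log\Big(1+\frac an\sum_{i\ne i_0}\mu_i\Big)\\&\le\frac{a^2}{n(1-a^2)}+\frac{8a}{nK}.\end{aligned}$$
Thus $r^*\le(1+o(1))a^2/n$. By (1) and (11), $t/T^*\le(1+o(1))\Delta^2/L$. It remains to prove $\mathbb E\tau\le(1+o(1))t$.

**Step 2: some block has a large sign excess.** The $2t=nH$ variables $X_1,-Y_1,\dots,X_t,-Y_t$ are i.i.d. with law $P$. Choose $z\in[\eta,\eta+2/H]$ so that $H(1+z)/2$ is an integer. Let $E_i$ be the event that exactly $H$ of these variables have magnitude in $J_i$ and that their signs sum to $Hz$.

Since $0\le z-a\le\eta\sqrt{B/A}+2/H$, inequality (10) gives $H\,\mathrm{kl}(z,a)\le B+O(1)$. By Stirling's formula, a block receives exactly $H$ variables with probability $\Omega(H^{-1/2})$. Given this, the standard binomial type bound shows that the required sign count has probability at least $e^{-H\mathrm{kl}(z,a)}/(H+1)$. Therefore
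$$n\mathbb P(E_1)=\Omega\big((K/N)\,N^{-9}e^{-B}\big)=\Omega(N^{10}).$$

Write $(v)_j$ for a falling factorial. The multinomial formula and $1-2/n\le(1-1/n)^2$ give
$$\frac{\mathbb P(E_1\cap E_2)}{\mathbb P(E_1)^2}=\frac{(2t)_{2H}}{((2t)_H)^2}\cdot\frac{(1-2/n)^{2t-2H}}{(1-1/n)^{4t-2H}}\le(1-1/n)^{-2H}=1+O(H/n).$$
By Chebyshev's inequality, some $E_i$ occurs with probability $1-O(N^{-10})$.

Call round $s$ a *collision* in block $i$ if both $|X_s|$ and $|Y_s|$ lie in $J_i$. The probability that any block has two collisions by time $t$ is at most $nt^2n^{-4}\le H^2/n$. Hence, with probability $1-O(N^{-10})$, some block $i$ satisfies $E_i$ and has at most one collision.

**Step 3: that block causes rejection.** Put
$$\xi_i(x)=\operatorname{sign}(x)\mathbf 1\{|x|\in J_i\},\qquad\zeta_s^i=\xi_i(X_s)+\xi_i(-Y_s).$$
The function $\psi$ is odd and Lipschitz, and $|\psi(x)|\le\min(|x|,1/|x|)$. So $\psi(x/\sigma_i)=\psi(1)\xi_i(x)+O(K^{-2})$ on the support of $P$. The component $(1,l)$ of (3) at bandwidth $\sigma_i$ therefore has payoff $\eta\zeta_s^i+O(K^{-2})$.

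For the block found in Step 2,
$$\sum_{s\le t}\zeta_s^i\ge H\eta,\qquad\sum_{s\le t}(\zeta_s^i)^2\le H+2,\qquad\sum_{s\le t}|\zeta_s^i|^3\le4H.$$
We have $\log(1+v)\ge v-v^2/2-|v|^3$ for $|v|\le1/2$. The component's log-wealth is thus at least
$$H\eta^2-\tfrac12(H+2)\eta^2-4H\eta^3-O(t/K^2)\ge A-O(1).$$
Its weight in the full mixture is $2^{-l-2}/K\ge1/(8N^2K)$. Consequently
$$\log W_t\ge A-N-2\log N-O(1)=L+18\log N-O(1)\ge L.$$
This proves $\mathbb P(\tau>t)=O(N^{-10})$.

**Step 4: the tail.** Choose $l'$ with $\eta':=2^{-l'}\psi(1)/2\in(a/16,a/8]$. The component $(1,l')$ at bandwidth $\sigma_1$ has weight at least $a/(64K)$. Its payoff is $f'=\eta'\zeta^1+O(K^{-2})$, where $\mathbb E\zeta^1=2a/n$ and $\mathbb E(\zeta^1)^2\le4/n$.

Using $1/(1+v)\le1-v+2v^2$ for $|v|\le1/2$, we obtain
$$\mathbb E\frac1{1+f'}\le1-\frac{2\eta'(a-4\eta')}{n}+O(K^{-2})\le1-\beta,\qquad\beta:=\frac{a^2}{32n}.$$
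On $\{\tau>s\}$, this component's wealth is less than $64K/(a\alpha)$. Markov's inequality for its reciprocal gives
$$\mathbb P(\tau>s)\le\frac{64K}{a\alpha}e^{-\beta s}\le e^{2N^2-\beta s}.$$
By (11), $1/\beta=O(N^2t)$. Taking $s_0=\lceil3N^2/\beta\rceil=O(N^4t)$, we conclude that
$$\mathbb E\tau\le t+s_0\mathbb P(\tau>t)+\sum_{s\ge s_0}e^{2N^2-\beta s}\le t\big(1+O(N^{-6})\big).\qquad\square$$

### A.4. Proof of Lemma 4.1

**Bounds on $\kappa_\theta$.** With $s=1-\theta$, equation (6) reads
$$\int_0^1\frac{dv}{1+\kappa v}=\int_0^1\frac{dv}{(1+v)^s}.\tag{12}$$
The left side decreases from $1$ to $0$, with negative derivative, as $\kappa$ runs over $(0,\infty)$. The right side lies in $(0,1)$. So the solution exists, is unique, and is differentiable in $\theta$. Since $(1+v)^s<1+sv$ for $v>0$, we have $\kappa_\theta<s$.

The function $\phi(v)=\log(1+v)-2c_*v$ is concave, vanishes at $0$, and has integral zero over $[0,1]$. It is therefore nonnegative up to some $v_0$ and nonpositive afterwards. The weight
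$$w(v)=\frac1{(1+2c_*sv)(1+s\log(1+v))}$$
is decreasing, so $\int_0^1\phi w\ge w(v_0)\int_0^1\phi=0$. This gives the first inequality in
$$\int_0^1\frac{dv}{1+2c_*sv}\ge\int_0^1\frac{dv}{1+s\log(1+v)}\ge\int_0^1\frac{dv}{(1+v)^s}.$$
The second follows from $1+y\le e^y$. Comparison with (12) yields $\kappa_\theta\ge2c_*s$.

**Inequality (7).** Let $\Phi(v)$ be its right side minus its left side. Then $\Phi(0)=\Phi(1)=0$, and $\Phi'(v)$ has the sign of $(1+v)^s-1-\kappa_\theta v$.

This last function is strictly concave, vanishes at $0$, and has positive derivative there. It is negative on $(-1,0)$. On $(0,1)$ it starts positive and changes sign at most once. So $\Phi$ decreases to zero on $[-1,0]$, and on $[0,1]$ it rises and then returns to zero. Hence $\Phi\ge0$. □

### A.5. Proof of Theorem 4.2(b)

**The rare-event limit.** In problem (5),
$$r^*=p\log(1+\kappa(1-q))+(1-p)\log(1-\kappa q),$$
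$$G_u(\theta)=\log\big(p(2-q)^\theta+(1-p)(1-q)^\theta\big).$$
As $q\to0$, uniformly in $\theta\in[0,1]$,
$$\frac{r^*}q\to h(\kappa):=(1+\kappa)\log(1+\kappa)-\kappa,\qquad\frac{G_u(\theta)}q\to\chi_\kappa(\theta):=(1+\kappa)(2^\theta-1)-\theta.\tag{13}$$

**Choosing $\kappa$.** Write $\Psi(\theta)=\theta/\kappa_\theta$ and $\gamma=\gamma(\rho)$. The function $\ell_\rho/\Psi$ is positive exactly on $(\rho/(1+\rho),1)$ and tends to zero at both ends of that interval. It therefore attains its maximum $\gamma$ at an interior point $\theta_*$. Since $\gamma\Psi\ge\ell_\rho$, with equality at $\theta_*$, the line $\ell_\rho$ is tangent to $\gamma\Psi$ there.

Take $\kappa=\kappa_{\theta_*}$. By (6),
$$\chi_\kappa(\theta)=\Psi(\theta)\big[(1+\kappa)\log(1+\kappa_\theta)-\kappa_\theta\big]\le\Psi(\theta)h(\kappa),$$
because $(1+\kappa)\log(1+v)-v$ is maximized at $v=\kappa$. Equality holds at $\theta_*$. Thus $\ell_\rho$ is also tangent at $\theta_*$ to the strictly convex function $\gamma\chi_\kappa/h(\kappa)$. It follows that
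$$\gamma\chi_\kappa(\theta)/h(\kappa)\ge\ell_\rho(\theta)\qquad(0\le\theta\le1),$$
with equality only at $\theta_*$. In particular, $\chi_\kappa>0$ on the compact interval $J=[\rho/(1+\rho),1]$.

**Conclusion.** By Theorem 3.2 and (1), for small $q$,
$$\lim_{\alpha\to0}\frac{\mathbb E\tau}{T^*}=\sup_{\theta\in J}\frac{r^*\ell_\rho(\theta)}{G(\theta)}\le\sup_{\theta\in J}\frac{r^*\ell_\rho(\theta)}{G_u(\theta)}.$$
By (13), the right side tends to $\sup_Jh(\kappa)\ell_\rho/\chi_\kappa=\gamma$ as $q\to0$. The lower bound $\gamma$ follows from $G(\theta)\le r^*\Psi(\theta)$, which was shown in the proof of part (a). □

### A.6. Proof of Theorem 4.3

**(a)** We claim that
$$c_*v+(1-c_*)\frac v{1+v}\le\log(1+v)\qquad(-1<v\le1).$$
The right side minus the left side vanishes at $0$ and at $1$. Its derivative is
$$\frac{v(1-2c_*-c_*v)}{(1+v)^2},$$
and $0<(1-2c_*)/c_*<1$. So the difference decreases on $(-1,0)$, and on $(0,1)$ it rises and then falls. This proves the claim.

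Condition (8) forces $f_t(Z_t)>-1$ almost surely. Taking conditional expectations in the claim and using (8) gives
$$c_*\,\mathbb E[f_t(Z_t)\mid\mathcal F_{t-1}]\le r^*.$$
Apply Lemma 3.1 with $\theta=1$ and $\Gamma=r^*/c_*$.

**(b)** Take $\kappa=1$ in (5). The growth-optimal payoff is $u$, and it satisfies (8) with equality. We have $h(1)=c_*$, $\chi_1(1)=1$ and $\chi_1'(1)=4\log2-1<2$. By convexity,
$$\chi_1(\theta)\ge2\theta-1=\ell_1(\theta)\qquad(0\le\theta\le1).$$
Also $\chi_1>0$ on $(0,1]$, because $\chi_1(0)=0$ and $\chi_1'(0)=c_*>0$. Hence $(1+\epsilon)\chi_1-\ell_1$ has a positive minimum on $[0,1]$.

By (13), for small $q$, Lemma A.1 applies with $\rho=1$, $f=f_0=u$, zero regret and $x=(1+\epsilon)/q$. Together with (1), it gives
$$\limsup_{\alpha\to0}\frac{\mathbb E\tau}{T^*}\le(1+\epsilon)\frac{r^*}{q}.$$
As $q\to0$, the right side tends to $(1+\epsilon)c_*<c_*+\epsilon$. □
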